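# The Complexity of Open Primaries with Costly Voting: One-Dimensional Electorates and Fully Strategic Electorates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cleveland, de Keijzer and Polukarov classify the existence of pure equilibria in first-past-the-post primaries as $\Sigma_2^{\mathbf P}$-complete for simultaneous primaries and PSPACE-complete for sequential ones. Their constructions give each strategic voter exclusive control of certain parties, and use non-strategic voters with unrestricted rankings. We prove both classifications for open primaries in which every ballot has the same positive cost and every party has at most two members, in each of two settings. In the first, everyone lies on a line, two voters are strategic, and the others vote only in the general election, for the nearest finalist. In the second, utilities need not be spatial, but every voter is strategic at every stage and equilibria are subgame-perfect. On the line, deciding whether a given politician wins in a subgame-perfect equilibrium of sequential primaries is PSPACE-complete even if the two strategic voters have identical preferences. Finally, in the unrestricted sequential model, equilibrium existence is NP-complete for every fixed number $p\ge2$ of parties.

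**Keywords:** Computational Social Choice; Primary elections; Costly voting; Euclidean preferences; PSPACE-completeness

## 1 Introduction

A ballot in a primary matters only through the general election that follows it. A voter deciding whether to turn out must therefore predict whom the other parties will nominate, and which other voters will make the effort to vote.

Cleveland, de Keijzer and Polukarov [3] formalised this problem. Their main results state that deciding whether a pure Nash equilibrium exists is $\Sigma_2^{\mathbf P}$-complete, and that the corresponding question for subgame-perfect equilibria of sequential primaries is PSPACE-complete. The reductions use three devices. Each party is reserved for a single strategic voter. Most voters form an *environment* with prescribed behaviour. And the environment's rankings may be arbitrary.

These devices leave open whether the difficulty is due to primaries themselves. Indeed, [3] asks whether restrictions such as open primaries give tractable cases.

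**Our contribution.** In the first two results below, primaries are open, all ballots have the same positive cost, and parties have at most two members. We show that:

- Both classifications hold **on a line**, with two strategic voters and an environment that skips the primaries and then votes sincerely (Theorems 5 and 9). In the sequential game, deciding whether a given politician wins in equilibrium is PSPACE-complete even if the two strategic voters share a position (Corollary 10).
- Both classifications hold **with no environment voters**, for non-spatial utilities, when equilibrium play is required in the general election after every set of finalists (Theorems 7 and 12).
- In the unrestricted sequential model, existence is **NP-complete for every fixed $p\ge2$** (Theorem 13). This sharpens the level $\Sigma^{\mathbf P}_{O(p)}$ stated in [3].

In an open primary all strategic voters have the same actions, so a quantifier cannot simply be assigned to a player. Our reductions use the cost of voting to decide who acts.

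*Complexity overview.* We reduce from three standard problems. Deciding $\exists X\,\forall Y\,\neg\varphi(X,Y)$ for a CNF $\varphi$ is $\Sigma_2^{\mathbf P}$-complete [16]. Deciding a quantified Boolean formula (QBF) with a CNF matrix is PSPACE-complete [17], and by complementation so is the DNF version. Set Packing, which asks whether a family contains $t$ pairwise disjoint sets, is NP-complete [13].

## 2 Related Work

The closest work is [3], whose model we adopt; Borodin et al. [1] had earlier studied the distortion of primaries. Our hardness proofs are independent of those in [3], which need repair at two points. The Nash reduction there starts from $\exists X\forall Y\varphi$ with $\varphi$ in 3-CNF. That problem is in NP, as one sees by deleting tautological clauses and then universal literals. The sequential reduction, as written, has one mover per stage, and backward induction then always yields an equilibrium. Theorems 5 and 9 thus also supply proofs of the two original classifications.

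A second line of work lets the parties choose the nominees. Faliszewski et al. [8] show that it is NP-hard to decide whether a party can win, even for single-peaked voters, and Misra [15] extends this to parties of bounded size. Equilibrium nominations are NP-hard to find in a Hotelling–Downs model [10], for one-dimensional Euclidean voters [9], and under many voting rules [2]. In these games a player picks one nominee, so existence lies in NP. A $\Sigma_2^{\mathbf P}$-complete variant with districts appears in [11]. Encoding a constraint by a local cluster in which nominees split votes is an idea we take from this literature.

Costly voting in direct elections was analysed by Desmedt and Elkind [4] and by Elkind et al. [7]. Lemmas 1 and 6 adapt the observation in [7] that, under lexicographic tie-breaking, at most one lazy voter turns out. Our use of one voter type per arc of a digraph follows McGarvey [14], and the question of who pays for a shared gain is Diekmann's volunteer's dilemma [5].

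Finally, Xia et al. [18] study strategic voting on a sequence of binary issues. PSPACE-completeness is known for online manipulation [12], and for sequential plurality voting with voter-specific ballot restrictions [6]. In those two problems voters act one at a time, so equilibrium existence is not at issue.

## 3 Preliminaries

### 3.1 Voting Framework

There are $n$ voters and $m$ politicians, the latter partitioned into parties $A_1,\dots,A_p$. Each party holds a primary, and the nominees $c=(c_1,\dots,c_p)$, called *finalists*, contest the general election (GE). Every election uses first-past-the-post and allows abstention. Ties, including the tie that arises when nobody votes, are broken by a fixed list $\mathcal L$. In a two-member party, the member earlier on $\mathcal L$ is the *default* and the other is the *challenger*.

An *environment voter* has fixed primary ballots and a fixed list for the GE. She supports the first finalist on her list, unless abstention is listed earlier. All other voters are *strategic*, and may take part in several primaries.

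**Definition 1 (Equilibrium existence).** All strategies are pure.

- NE-EXIST: primaries are simultaneous, and a strategy consists of primary ballots and a GE list. Is there a Nash equilibrium?
- SPNE-EXIST: primaries are held in order. A strategy specifies an action after each *history* $(c_1,\dots,c_k)$, $0\le k\le p$, where $k=p$ is the GE. Is there a subgame-perfect equilibrium (SPNE), that is, a profile that is a Nash equilibrium after every history?
- SIM-SPNE-EXIST: the same question for simultaneous primaries. The histories are the empty one and the finalist profiles.

The first two problems are from [3], where the sequential GE winner is given as a function of the finalists. In the reductions for Theorems 9 and 13 the strategic voters cannot affect the GE, so those theorems hold under that convention too.

### 3.2 Voter Cost and Utility

A strategic voter $i$ receives $u_i(w)$ if $w$ wins the GE, minus a cost for each ballot she casts. In general, costs may depend on the voter and on the election. An instance is *open with uniform cost* if every strategic voter may vote in every election, and every ballot costs the same $\kappa>0$.

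**Definition 2 (Two restricted classes).** Consider an instance that is open with uniform cost and whose parties have at most two members.

- It is a *line instance* if voters and politicians are points on the real line, utility is minus the distance to the winner, exactly two voters are strategic, and the others skip the primaries and vote for the nearest finalist.
- It is *fully strategic* if it has no environment voters.

#### Toy Example: A Worse Fallback Gives a Better Result

Let $\kappa=4$ and let two strategic voters stand at $10$. Up to a constant, a winner at $y\le10$ gives each of them utility $y$. Two primaries are held in turn. The first default leads to a winner at $-3$. After the first challenger, the second challenger leads to a winner at $3$, and the second default to a fallback winner.

If the fallback is at $0$, a ballot in either primary gains only $3$. Nobody votes, and the winner is at $-3$. If the fallback is at $-2$, one voter pays in the second primary to gain $5$. The other then pays in the first to gain $6$, and the winner is at $3$. Section 5.1 uses this reversal as logical negation.

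### 3.3 Basic Observations

Strategies depend only on nominees and payoffs are additive. Hence a profile is an SPNE exactly when no voter gains by deviating at a single history.

**Lemma 1.** *Let all costs be positive.*

*(a) In equilibrium, every strategic ballot is pivotal and goes to the winner of the election in which it is cast. If no environment voter takes part in that election, at most one ballot is cast, and it is not for the contestant earliest on $\mathcal L$.*

*(b) Consider a sequential two-member primary that is open with uniform cost and has no environment ballots. Fix SPNEs of its two continuations. Let $\Delta_i$ be voter $i$'s continuation payoff after the challenger minus that after the default. The equilibria of the primary are:*

- *nobody votes, provided $\Delta_i\le\kappa$ for all $i$;*
- *voter $i$ alone votes for the challenger, provided $\Delta_i\ge\kappa$ and $\Delta_j\ge-\kappa$ for all $j\ne i$.*

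*Proof.* A ballot whose withdrawal does not change the result would be withdrawn, and this covers every ballot for a loser. Without environment ballots the remaining ballots are unanimous. One of them is then pivotal only if it is alone and overrides $\mathcal L$. This proves (a).

For (b), only the listed profiles survive (a). If nobody votes, anyone can nominate the challenger at cost $\kappa$. If $i$ votes, she can restore the default and save $\kappa$, and anyone else can restore it by paying $\kappa$ to force a tie. ∎

**Lemma 2.** *SPNE-EXIST is in PSPACE, and so is deciding whether a given politician wins in some SPNE.*

*Proof.* A *record* of a subgame lists the winner and who votes at each remaining stage. It has polynomial size and determines all payoffs. A record arises from an SPNE at history $h$ exactly when we can choose ballots at $h$, and an SPNE record after each possible nominee, so that the ballots are in equilibrium and produce the given record. Enumerating these choices recursively takes depth $p+1$ and polynomial space per level. ∎

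## 4 Complexity Under Simultaneous Primaries

### 4.1 Encoding Formulas on a Line

A *rule* is a pair $(P,N)$ of sets of politicians. It *fires* if some member of $P$ is a finalist and no member of $N$ is. We write $\top$ for a fresh one-member party, a different one at each use. Thus $(\top,\emptyset)$ always fires.

**Lemma 3.** *Let $(P_1,N_1),\dots,(P_R,N_R)$ be rules whose $2R$ sets are pairwise disjoint, the last rule being $(\top,\emptyset)$. Let $t_1,\dots,t_R$ be integer targets. In polynomial time we can add one-member parties and sincere environment voters, and place these voters and all politicians on a line, so that the following holds. If rule $j$ is the first to fire, then the GE winner belongs to $P_j$, lies at distance less than $0.1$ from $t_j$, and leads by at least four votes.*

*Proof.* Put $\delta=1/(2000R)$. Rule $j$ receives a cluster with origin $t_j+100j\delta$. The cluster contains two new one-member parties $\gamma^-,\gamma^+$ and two blocs of $n_j=4R+2-2j$ voters each. Measured from the origin in units of $\delta$, the positions are:

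| $\gamma^-$ | $N_j$ | left bloc | right bloc | $P_j$ | $\gamma^+$ |
|---|---|---|---|---|---|
| $-10$ | distinct points of $(-8,-7)$ | $0$ | $2$ | distinct points of $(8,9)$ | $11$ |

Politicians in no rule are placed beyond $\max_j t_j+1$. Each cluster lies at distance less than $0.1$ from its target. Origins are at least $100\delta$ apart and $\gamma^\pm$ are always finalists, so each bloc votes inside its own cluster.

The left bloc ranks $N_j,P_j,\gamma^-,\gamma^+$ in that order, and the right bloc ranks $P_j,\gamma^+,N_j,\gamma^-$. If rule $j$ fires, both blocs vote for the leftmost finalist in $P_j$, who receives $2n_j$ votes. Otherwise they vote for different finalists. The claim follows from $2n_j-2n_{j+1}=4$ and $2n_R=n_1+4$. ∎

Two strategic voters cannot overturn such a lead. In our line instances they therefore abstain in the GE, and only primary ballots need to be considered.

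*Blocks.* Let $\varphi$ be a CNF with at least one literal occurrence. For each occurrence $o$, introduce auxiliary variables $r_o$ and $s_o$. Every variable $z$, original or auxiliary, receives a *block* of two parties, $\{z,z^\circ\}$ and $\{\bar z,\bar z^\circ\}$, whose defaults are the literals $z$ and $\bar z$.

The block is *idle* if both literals are nominated, *set* if exactly one is, and *void* if neither is. A set block makes its nominated literal true. Setting an idle block takes one ballot. The block's *idle rule* is $(\top,\{z^\circ,\bar z^\circ\})$, which fires exactly when the block is idle.

*Formula rules.* These are:

- $(\top,\{r_o:o\text{ is in }C\})$ for each clause $C$;
- $(\{\bar s_o\},\{\bar r_o\})$ for each occurrence $o$;
- $(\{s_o:o\text{ is an occurrence of }\ell\},\{\ell\})$ for each literal $\ell$ occurring in $\varphi$.

Each politician appears at most once among the idle and formula rules, as Lemma 3 requires.

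**Lemma 4.** *Suppose the blocks of the original variables are set. Their assignment satisfies $\varphi$ if and only if the auxiliary blocks can be set so that no formula rule fires.*

*Proof.* With all blocks set, no formula rule fires exactly when every clause has an occurrence with $r_o$ true, each $r_o$ implies $s_o$, and each $s_o$ implies its literal. These conditions force $\varphi$ to hold. Conversely, if $\varphi$ holds, give $r_o$ and $s_o$ the value of the literal at $o$. ∎

### 4.2 Existence on a Line

**Theorem 5.** *NE-EXIST is $\Sigma_2^{\mathbf P}$-complete for line instances.*

*Proof. Membership.* As in [3], guess a profile and check all unilateral deviations.

*Hardness (from $\exists X\forall Y\neg\varphi$).* Let $Z$ consist of $Y$ and the auxiliary variables, and let $p'$ be the number of parties in blocks. Put
$$\kappa=4,\qquad B=|Z|\ge2,\qquad D=4B+2,\qquad F=2D+4p'+3 .$$

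**Politicians and voters.** Apply Lemma 3 to the following rules, in this order:

1. the idle rules of $X$, with target $F$;
2. the idle rules of $Z$ and then the formula rules, with target $D$;
3. $(\top,\emptyset)$, with target $0$.

Call the winner *far*, *right* or *left*, respectively. The strategic voters are $v_1$ at $-1$ and $v_2$ at $D+1$.

**Utilities.** For both voters, a far winner is worse than any other possible winner by more than $4p'$. Replacing one right winner by another changes utility by less than $0.2$. Replacing a right winner by a left one benefits $v_1$ and harms $v_2$, each by an amount within $0.2$ of $D$.

Whenever no $X$-block is idle and all $Z$-blocks are idle, the same right politician wins. Call her $w$.

($\Rightarrow$) Suppose $\varphi(x,\cdot)$ is unsatisfiable. Let $v_2$ cast $|X|$ ballots that set the $X$-blocks to $x$, and let $v_1$ abstain. Then $w$ wins.

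Voter $v_2$ needs $|X|$ ballots to avoid a far winner. If she avoids one with exactly that many, $w$ wins. Any further ballots cost at least $4$ and gain her less than $0.2$.

Voter $v_1$ can profit only by obtaining a left winner, which requires a ballot in each of the $B$ blocks of $Z$. Suppose she leaves no $Z$-block idle using exactly $B$ ballots in total. Then all blocks are set and $x$ is unchanged, so a formula rule fires by Lemma 4. If she casts more ballots, she pays at least $4B+4>D+0.2$. Hence the profile is an equilibrium.

($\Leftarrow$) Take an equilibrium. By Lemma 1(a), either voter can reverse the result of any two-member primary at an extra cost of at most $4$. So the winner is not far. Nor is the winner left, since $v_2$ could make a $Z$-block idle at an extra cost of at most $8<D-0.2$. Thus the winner is right, and no $X$-block is idle.

Voter $v_1$ casts no ballot in a $Z$-block, since withdrawing it would leave a right or left winner. Then $v_2$ casts none either, since withdrawing all of them would leave a right winner. So all $Z$-blocks are idle and $w$ wins. No $X$-block is void, since one of its ballots could be withdrawn without changing the winner.

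The $X$-blocks are therefore set to some $x$. If $\varphi(x,\cdot)$ were satisfiable, Lemma 4 would let $v_1$ obtain a left winner at cost $4B<D-0.2$. Hence it is unsatisfiable. ∎

### 4.3 Existence Without Environment Voters

We now let equilibrium play in the GE evaluate the formula. Both of our fully strategic constructions contain a one-member party $\bot$ that is first on $\mathcal L$.

Given the finalists, voter $i$ *sponsors* $w$ if $w$ is among her best finalists and $u_i(w)-u_i(\bot)\ge\kappa$. A finalist $w'$ *blocks* $w$ if $w'$ precedes $w$ on $\mathcal L$ and $u_j(w')-u_j(w)>\kappa$ for some voter $j$.

**Lemma 6.** *In a fully strategic instance, suppose some voter values some finalist more than $\kappa$ above $\bot$. Then the GE equilibria are exactly the profiles with a single ballot, cast for an unblocked finalist by one of her sponsors.*

*Proof.* Universal abstention is not an equilibrium, so by Lemma 1(a) exactly one ballot is cast, say for $w$. Its owner can instead elect any finalist at the same cost, or elect $\bot$ for free. Any other voter can, at cost $\kappa$, replace $w$ by precisely those finalists that precede $w$. ∎

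We take $\kappa=3$. An *arc voter* $\alpha\to\beta$ has utility $2$ for $\alpha$, utility $-2$ for $\beta$, and $0$ for everyone else. She is a sponsor exactly when $\beta=\bot$ and $\alpha$ is a finalist, and she then sponsors $\alpha$. Her only contribution to blocking is that $\alpha$ blocks $\beta$ when both are finalists and $\alpha$ precedes $\beta$.

**Theorem 7.** *SIM-SPNE-EXIST is $\Sigma_2^{\mathbf P}$-complete for fully strategic instances.*

*Proof. Membership.* Guess the primary ballots and a GE equilibrium for the resulting finalists $c$. For every profile $c'$, check that some GE equilibrium at $c'$ (the guessed one if $c'=c$) gives no voter a profit from inducing $c'$. Each check takes polynomial time: Lemma 1(a) leaves $O(nm)$ GE profiles, and a voter's cheapest way to induce $c'$ is found party by party.

*Hardness (from $\exists X\forall Y\neg\varphi$).* Let $B=|Y|$. For each $y\in Y$, add to $Y$ a new variable $y'$, and add clauses forcing $y'=\neg y$. Every satisfying assignment now makes exactly $B$ variables of $Y$ true. Let $C_1,\dots,C_q$ be the clauses.

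**Politicians.** Each variable $z$ has a party $\{\bar z,z\}$ with default $\bar z$. There is a further party $\{\bar g,g\}$, and there are one-member parties $\bot,e_1,\dots,e_q,d,a$. The list $\mathcal L$ is
$$\bot,\ \text{the literals},\ \bar g,\ e_1,\dots,e_q,\ g,\ d,\ a .$$

**Voters.**

- One arc voter $w\to\bot$ for each $w\in\{e_1,\dots,e_q,d,a\}$.
- Arc voters $\bar g\to e_j$ for each $j$, $\ell\to e_j$ for each literal $\ell$ of $C_j$, and $y\to a$ for each $y\in Y$.
- $|X|$ arc voters $a\to d$, called *keepers*.
- A voter $v_1$ with utility $3B+7$ for $g$ and $0$ otherwise.
- A voter $v_2$ with utility $2$ for $a$ and for $d$, utility $-2$ for $g$, and $0$ otherwise.

**The GE.** By Lemma 6, the equilibrium winners are exactly the following.

- If $\bar g$ is nominated: $d$, and also $a$ if all variables of $Y$ are false.
- If $g$ is nominated: $g$, and also each $e_j$ whose clause is false. Here $g$ blocks $d$ and $a$ through $v_1$.

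The only sponsor of $g$ is $v_1$. Her continuation payoff is thus $3B+4$ if $g$ wins, and $0$ otherwise. The voters in the first two groups have continuation payoffs in $\{-1,0\}$ and $\{-2,0\}$, respectively. They strictly prefer to skip the primaries.

($\Rightarrow$) Suppose $\varphi(x,\cdot)$ is unsatisfiable. For each variable true in $x$, let a different keeper vote for its positive literal. Nobody else votes in a primary. At the resulting finalists, select the winner $a$. At every other profile containing $\bar g$, select $d$. At a profile containing $g$, select some $e_j$ if possible, and $g$ otherwise.

A voting keeper receives $-1$. Abstaining gives her $-2$, and any other change of finalists gives her at most $-3$. The other keepers and $v_2$ receive their maximum payoff.

To elect $g$, voter $v_1$ must vote for $g$, for $B$ literals of $Y$, and in at least one party of $X$. This costs at least $3B+6>3B+4$. So the profile is an SPNE.

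($\Leftarrow$) Take an SPNE. The winner is not $g$, since $v_2$ could restore $\bar g$ at an extra cost of at most $3$ and gain $4$.

Every primary ballot is for a challenger, and its withdrawal must lower its owner's continuation payoff by at least $3$. This excludes $v_1$, whose continuation payoff is $0$. It excludes $v_2$, since a withdrawal cannot replace $\bar g$ by $g$. For a keeper it requires that $a$ wins.

So either no primary ballot is cast or $a$ wins. In both cases $\bar g$ is nominated and all variables of $Y$ are false. Let $x$ be the nominated assignment to $X$. If $\varphi(x,\cdot)$ were satisfiable, $v_1$ could make $g$ the only equilibrium winner with $B+1$ primary ballots. She would receive $3B+4-3(B+1)>0$. Hence it is unsatisfiable. ∎

**Takeaway.** In both reductions, $v_1$ can afford to choose the universal variables, but cannot also afford to change an existential one. This budget replaces exclusive control of parties.

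## 5 Complexity Under Sequential Primaries

In all constructions below, the primaries of one-member parties are held last. Nobody votes in them.

### 5.1 Existence on a Line

Let $\kappa=4$, and place both strategic voters at positions at least $10$. Add each voter's position to her utility. A winner at $y\le10$ then gives utility $y$ to both. For an integer $a$, define two sets of payoff pairs:
$$\langle a\rangle=\{(y,y):|y-a|<0.1\},\qquad [a]=\{(y,y-4),\,(y-4,y):|y-a|<0.1\}.$$

A subgame has *type* $\langle a\rangle$ or $[a]$ if it has an SPNE and all its SPNE payoffs, ignoring earlier costs, lie in that set. We write $\sigma*\tau$ for the type at a two-member primary whose default leads to type $\sigma$ and whose challenger leads to type $\tau$.

**Lemma 8.** *For integers $a$ and $b$:*

1. $\langle a\rangle*\langle b\rangle=\langle a\rangle$ *if* $b-a\le3$;
2. $\langle a\rangle*\langle b\rangle=[b]$ *if* $b-a\ge5$;
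3. $\langle a\rangle*[b]=\langle b-4\rangle$ *if* $b-a=6$;
4. $[a]*\langle b\rangle=[a]$ *if* $b\le a$.

*Proof.* Fix any SPNEs of the two continuations and apply Lemma 1(b).

In case 1, both $\Delta_i<4$, so nobody votes. In case 2, both $\Delta_i>4$, so exactly one voter votes. In case 3, the two differences are within $0.2$ of $6$ and of $2$. The voter with the higher continuation payoff therefore votes, which makes the payoffs equal.

In case 4, we may assume that the default gives $(y,y-4)$ and the challenger gives $(y',y')$. Then $\Delta_1=y'-y<0.2$ and $\Delta_2=\Delta_1+4$, so voter 1 never votes. Abstention by both is an equilibrium exactly when $y'\le y$. A ballot by voter 2 is an equilibrium exactly when $y'\ge y$. The latter forces $b=a$ and yields $(y',y'-4)\in[a]$. ∎

**Theorem 9.** *SPNE-EXIST is PSPACE-complete for line instances.*

*Proof. Membership.* This is Lemma 2.

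*Hardness (from QBF).* Let $\Psi$ be a QBF with CNF matrix $\varphi$. Append existential quantifiers for the auxiliary variables of Section 4.1, and replace the matrix by the condition that no formula rule fires. By Lemma 4, this preserves truth. Rewrite every $\forall z$ as $\neg\exists z\neg$. The prefix is now a string of operators $\neg$ and $\exists z$.

**Gates.** An *exit* is a fresh two-member party together with a rule $(\{e\},\emptyset)$, where $e$ is one of its members. We call it a *default exit* or a *challenger exit* according to the role of $e$.

Each operator becomes a *gate* of consecutive primaries, and the gates are held in the order of the prefix. A gate has an input level $\lambda$ and an output level. The last gate has input level $0$. The input level of every other gate is the output level of the gate that follows it.

| Operator | Primaries, in order | Output level |
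|---|---|---|
| $\neg$ | default exit with target $\lambda-3$; challenger exit with target $\lambda+3$ | $\lambda-1$ |
| $\exists z$ | default exit with target $\lambda-6$; party $\{z,z^\circ\}$; party $\{\bar z,\bar z^\circ\}$ | $\lambda-4$ |

In the gate for $\exists z$, the idle rule of $z$ has target $\lambda-5$.

Let $\Lambda\le0$ be the output level of the first gate. Before all gates we hold the *opening primary*, a challenger exit with target $25-\Lambda$.

**Positions.** List the exit and idle rules in the order in which their primaries are held. Follow them by the formula rules, with target $-2$, and by $(\top,\emptyset)$, with target $0$. Apply Lemma 3, and place the strategic voters at $10$ and $15$. Apart from that of the opening primary, all targets are at most $3$.

Call a history *closed* if its nominees already guarantee that some exit or idle rule fires. The earliest such rule fixes the winner, so the only SPNE after a closed history is for nobody to vote. If that rule belongs to a gate and has target $t$, the subgame has type $\langle t\rangle$.

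**Invariant.** Call a subgame *high at level $\lambda$* if it has type $\langle\lambda\rangle$, and *low at level $\lambda$* if it has type $\langle\lambda-2\rangle$. We claim:

> At every non-closed history at the start of a gate, the subgame is high or low at the gate's output level. If all earlier blocks are set, it is high exactly when the remaining formula is true.

We argue backwards. At a non-closed history after the last gate, the type is $\langle-2\rangle$ if a formula rule fires, and $\langle0\rangle$ otherwise. This is the base case, at level $0$.

Consider a $\neg$ gate whose continuation has type $\tau$. The type at its start is $\langle\lambda-3\rangle*(\tau*\langle\lambda+3\rangle)$. By Lemma 8, this equals
$$\langle\lambda-3\rangle*\langle\lambda\rangle=\langle\lambda-3\rangle\ \text{ if $\tau$ is high},\qquad \langle\lambda-3\rangle*[\lambda+3]=\langle\lambda-1\rangle\ \text{ if $\tau$ is low}.$$
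These types are low and high, respectively, at level $\lambda-1$.

Now consider an $\exists z$ gate. Let $\tau_1,\tau_0,\tau_{\mathrm v}$ be the types reached when the block is set to true, set to false, or void. By induction, each is high or low at level $\lambda$. The type just before the block is
$$(\langle\lambda-5\rangle*\tau_1)*(\tau_0*\tau_{\mathrm v}).$$
The second factor equals $\tau_0$, by case 1 of Lemma 8. The first factor is $[\lambda]$ if $\tau_1$ is high, and $\langle\lambda-5\rangle$ otherwise. By cases 1, 2 and 4, the product is $[\lambda]$ if $\tau_0$ or $\tau_1$ is high, and $\langle\lambda-5\rangle$ otherwise. The gate's exit turns these into
$$\langle\lambda-6\rangle*[\lambda]=\langle\lambda-4\rangle\qquad\text{and}\qquad\langle\lambda-6\rangle*\langle\lambda-5\rangle=\langle\lambda-6\rangle .$$
These types are high and low, respectively, at level $\lambda-4$. This proves the claim.

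**Correctness.** In the opening primary, the challenger gives the two voters payoffs within $0.1$ of $\Lambda-5$ and $\Lambda+5$.

If $\Psi$ is true, the default leads to type $\langle\Lambda\rangle$. Then $\Delta_1<-4$ and $\Delta_2>4$, and by Lemma 1(b) there is no SPNE.

If $\Psi$ is false, the default leads to type $\langle\Lambda-2\rangle$. Then $\Delta_1>-4$ and $\Delta_2>4$, so a ballot by voter 2 completes an SPNE.

The construction takes polynomial time, and PSPACE is closed under complement. ∎

Only the opening primary uses any disagreement between the two voters.

**Corollary 10.** *For sequential line instances, deciding whether a given politician wins in some SPNE is PSPACE-complete, even if the two strategic voters have the same position.*

*Proof.* Membership is Lemma 2. For hardness, delete the opening primary and place both voters at $10$. By the invariant, an SPNE exists. The first gate starts with a default exit, say with default $e$. If $\Psi$ is false, case 1 of Lemma 8 applies there, and $e$ wins in every SPNE. If $\Psi$ is true, case 3 applies, and $e$ is nominated in no SPNE. ∎

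### 5.2 Existence Without Environment Voters

We return to $\kappa=3$. Given a loopless digraph on the politicians, let the electorate consist of $p+2$ arc voters for each arc. The equilibrium winners can then be computed from the digraph alone.

**Lemma 11.** *At a two-member primary, let $E_0$ and $E_1$ be the sets of SPNE winners after the default and after the challenger. The set of SPNE winners at this primary is*
$$\{\alpha\in E_0:\ \beta\not\to\alpha\text{ for some }\beta\in E_1\}\ \cup\ \{\beta\in E_1:\ \beta\to\alpha\text{ and }\alpha\not\to\beta\text{ for some }\alpha\in E_0\}.$$

*Proof.* In any subgame, a voter can secure at least $-2$ by always abstaining. So along an SPNE path she casts at most one ballot, and does so only if her favourite wins. Her payoff is $2$ or $-1$ if her favourite wins, $-2$ if her least preferred politician wins, and $0$ otherwise.

Fix SPNEs after the default and after the challenger, with winners $\alpha$ and $\beta$. If $\alpha=\beta$, then all $\Delta_i\le3$. Abstention by all is an equilibrium, and every equilibrium elects $\alpha$.

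Let $\alpha\neq\beta$. Then $\Delta_i\ge3$ holds exactly when $i$ is a voter $\beta\to\alpha$ who casts no ballot on the path after the challenger, and in that case $\Delta_i=4$. By Lemma 1(a), a path carries at most $p+1$ ballots. Such a voter therefore exists exactly when the arc $\beta\to\alpha$ does. Symmetrically, some $\Delta_j<-3$ exactly when $\alpha\to\beta$. Now apply Lemma 1(b). ∎

**Theorem 12.** *SPNE-EXIST is PSPACE-complete for fully strategic instances, even if each voter is indifferent among all but two politicians.*

*Proof. Membership.* This is Lemma 2.

*Hardness (from QBF).* Let $\Psi=Q_Kx_K\cdots Q_1x_1\,\psi$, where $K\ge1$ and $\psi$ is a DNF with terms $T_1,\dots,T_q$.

**Politicians.** The one-member parties are $\bot$ and the *outcomes*. Layer $0$ consists of the outcomes $f_0,t_0^1,\dots,t_0^q$. For $1\le k\le K$, layer $k$ consists of $f_k$ and $t_k$. If $Q_k=\exists$, call $t_k$ *strong* and $f_k$ *weak*. If $Q_k=\forall$, exchange these names.

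The two-member parties, each with its default written first, are:

- an opening party $\{\bar r,r\}$;
- a party $\{\bar x_k,x_k\}$ for each variable;
- a *switch* $\{o^-,o^+\}$ for each outcome $o$ outside layer $0$.

The opening primary comes first. Then, for $k=K,\dots,1$, we hold the primary of $x_k$, the switch of the weak outcome of layer $k$, and the switch of its strong outcome.

The list $\mathcal L$ starts with $\bot$, followed by the members of the two-member parties. The outcomes come last, by increasing layer, with weak before strong.

**Arcs.**

1. $w\to\bot$, for $w=r$ and for every outcome $w$.
2. $r\to o$, for every outcome $o$.
3. For each switch, $o^-\to o$, and $o^+\to o'$ whenever $o'$ is in layer $0$ or has a later switch.
4. $\bar\ell\to t_0^j$, for each literal $\ell$ of $T_j$.
5. For each $k\ge1$: $f_k\to f_{k-1}$, $t_k\to t_{k-1}$, and an arc from the strong to the weak outcome of layer $k$. Here $t_0$ stands for every $t_0^j$.
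6. $f_K\to r$.

**The GE.** Group 1 supplies the sponsors. The arcs of groups 2–4 point forwards along $\mathcal L$, so they cause blocking. Those of groups 5 and 6 point backwards, so they do not. Lemma 6 gives the equilibrium winners:

- If $r$ is nominated, the only winner is $r$.
- Otherwise, if some switch nominates its challenger, and $o^+$ is the first such nominee, the only winner is $o$.
- Otherwise, the winners are $f_0$ and each $t_0^j$ whose term is true.

By Lemma 11, once $r$ or a first $o^+$ is nominated, the subgame has an SPNE, and its only SPNE winner is $r$ or $o$, respectively.

**Invariant.** Consider a history just before the primary of $x_k$, in which the opening party and all switches so far have nominated their defaults. We claim that the set of SPNE winners is $\{f_k,t_k\}$ if $Q_kx_k\cdots Q_1x_1\psi$ is true under the nominated assignment, and $\{f_k\}$ otherwise.

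Fix a value of $x_k$, and suppose both switches of layer $k$ nominate their defaults. The winners are then $f_{k-1}$ and, exactly when the remaining formula is true, $t_{k-1}$. For $k>1$ this is the induction hypothesis. For $k=1$ it is the description of the GE, with one or more $t_0^j$ in place of $t_0$.

Now move backwards through the two switches, using Lemma 11. The strong outcome replaces the winners of layer $k-1$ that carry its letter, if there are any. The weak outcome then does the same. It leaves the strong outcome in place, having no arc to it. So, after the primary of $x_k$, the set of winners is $\{f_k,t_k\}$ if the remaining formula is true, and $\{f_k\}$ otherwise.

At the primary of $x_k$, the outcome $f_k$ survives because it lies in both sets. If $t_k\to f_k$, Lemma 11 retains $t_k$ exactly when it lies in at least one set. If $f_k\to t_k$, it retains $t_k$ exactly when it lies in both. This proves the claim.

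**Correctness.** At the opening primary, $E_1=\{r\}$. The pair $(f_K,r)$ has arcs in both directions and contributes no winner. The pair $(t_K,r)$ contributes $r$. Hence an SPNE exists exactly when $t_K\in E_0$, that is, exactly when $\Psi$ is true. ∎

### 5.3 A Fixed Number of Parties

We now allow parties of any size, environment ballots in primaries, and non-uniform costs.

**Theorem 13.** *For every fixed $p\ge2$, SPNE-EXIST is NP-complete. For fixed $p$, it is in P if the number of strategic voters is bounded, or if there are no environment voters and all costs are positive.*

*Proof. Membership.* There are polynomially many histories. Guess a complete profile and check all deviations at a single history.

*The polynomial cases.* In both cases there are polynomially many ballot profiles and records to consider at each history; the second case uses Lemma 1(a). Compute the sets of records from Lemma 2 backwards. Fix the ballots at a history and the record after the resulting nominee. The records after the other nominees can then be chosen independently, since each need only deter the voters who can bring about that nominee. So every step takes polynomial time.

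*Hardness (from Set Packing).* Let $S_1,\dots,S_N\subseteq\{1,\dots,q\}$ be nonempty, and let $2\le t\le N$. We use two parties; larger $p$ is handled by adding one-member parties with no support.

**Politicians and environment.** In tie-breaking order, let $A_1=\{w,h_1,\dots,h_q\}$ and $A_2=\{d,b',b\}$. In the second primary, $t-1$ environment voters support $d$ and another $t-1$ support $b'$. They abstain elsewhere.

Three blocs of $N+2$ environment voters vote only in the GE. Writing $H$ for $h_1,\dots,h_q$, their lists are
$$(d,w,b,H,b'),\qquad(d,H,b',w,b),\qquad(d,b',w,b,H).$$
So $w$ beats $b$, each $h_j$ beats $b'$, and party 2 wins every other pairing. All margins are at least $N+2$.

**Strategic voters.** There are $N+1$ of them, so they cannot affect the GE. *Set voter* $i$ has utility $0$ for $w$ and $-10$ for each member of $A_2$. She has utility $1$ for $h_j$ if $j\in S_i$, and $-1$ otherwise. Each of her ballots costs $2$.

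A *spoiler* has utility $-10$ for each $h_j$ and $0$ otherwise. Her ballots cost $2$, except in the second primary. There the cost is $100$, so she never votes in it.

**The second primary.** By Lemma 1(a), in equilibrium the strategic voters cast no ballot, one ballot for $b'$, or exactly $t$ ballots for $b$.

After $h_j$, the equilibria are those in which one set voter votes for $b'$. Indeed, she gains at least $9$ by doing so, any further ballot is useless or elects $d$, and ballots for $b$ gain nothing.

After $w$, a ballot for $b'$ gains nothing. The equilibria are abstention by all, which elects $d$, and ballots for $b$ by any $t$ set voters, which elect $w$.

**Correctness.** ($\Rightarrow$) Given $t$ disjoint sets, let their voters pay after $w$. Let each of them also pay after every $h_j$ with $j$ in her set, and choose the remaining payers arbitrarily. Nobody votes in the first primary. A voter of the packing receives $-2$, and at most $-3$ by nominating some $h_j$. Any other set voter receives $0$, and at most $-1$ by doing so. The spoiler receives her maximum. This is an SPNE.

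($\Leftarrow$) Take an SPNE. No $h_j$ is nominated, since the spoiler could restore $w$ at an extra cost of at most $2$ and gain $10$. So nobody votes in the first primary. The winner is not $d$, since a set voter could secure at least $-5$ by nominating $h_1$. Hence $t$ set voters pay after $w$, and each receives $-2$.

Let $i$ be one of them, and let $j\in S_i$. Nominating $h_j$ would give her $-1$ unless she is the payer after $h_j$, so she must be that payer. There is only one payer after each $h_j$. The $t$ sets are therefore disjoint. ∎

**Summary.** For a fixed number of stages, sequential conditioning keeps equilibrium existence within NP. With an unbounded number of stages, existence is PSPACE-complete in both classes of Definition 2.

## 6 Conclusion

The $\Sigma_2^{\mathbf P}$ and PSPACE classifications for primary elections do not depend on reserving parties for particular voters. They hold for open primaries with a uniform positive cost and parties of at most two members. Within that class, one may also require a one-dimensional electorate with two strategic voters. Alternatively, one may make every voter strategic and ask for subgame perfection. Corollary 10 shows that the question of who pays for voting already makes the sequential winner hard to predict, even between two voters who agree on every politician.

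## 7 Future Work

*Combining the restrictions.* Our line instances have environment voters, and our fully strategic instances are not one-dimensional. We leave open the complexity when every voter on a line is strategic.

*Cohesive parties and small costs.* Our line constructions may place two members of a party far apart, and they use a cost comparable to the utility differences between winners. Party-aligned preferences make the nomination game of [9] tractable. It would be interesting to know whether such preferences, or vanishing costs, have a similar effect here.
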